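# The finite-sample price of Rao-Blackwellisation in well-specified bootstrap particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** With bootstrap proposals and multinomial resampling at every step, the Rao-Blackwellised particle filter (RBPF) has no larger asymptotic variance than the standard particle filter (SPF). We determine how far this ordering extends to finitely many particles when errors are averaged over data generated by the model. For the likelihood estimate it survives up to a universal constant: the Hellinger error of the RBPF is at most $C$ times that of an SPF with no more particles. This holds for every horizon, without mixing or moment assumptions. The constant cannot be one, and no such constant exists for the variance or for a fixed data record. For drawing a path of the non-marginalised state component, the ordering fails by a factor proportional to the horizon $t$. If the SPF has total variation error $\varepsilon$ with $N$ particles, then the RBPF has error at most $13\sqrt\varepsilon$ with $Nt/\varepsilon$ particles. At fixed $\varepsilon$, the order $Nt$ cannot be reduced once $N$ exceeds a multiple of $\log t$.

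**Keywords:** Particle filtering, Rao-Blackwellisation, finite-sample bounds, likelihood estimation, lower bounds.

## 1. INTRODUCTION AND RELATED WORK

Particle filters (Gordon et al., 1993) approximate the conditional law of a hidden process by simulation, weighting and resampling. When one component of the state can be integrated out, only the other needs to be simulated. The resulting RBPF (Doucet et al., 2000) is usually expected to be more accurate than an SPF with the same number of particles.

This expectation rests on asymptotic results. Chopin (2004) ordered the asymptotic variances of the two filters. Lindsten et al. (2011) computed their difference, which for bootstrap proposals is a sum of expected conditional variances. They suggested choosing between the filters by treating the asymptotic expressions as finite-sample approximations. Bon and Lee (2025) extended the asymptotic ordering to a large class of model transformations. With resampling, however, the classical Rao-Blackwell theorem does not directly apply; see the discussion by Robert and Roberts (2021).

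Non-asymptotic results mostly concern one algorithm at a time. Cérou et al. (2011) expand the second moment of the likelihood estimate. Chatterjee and Diaconis (2018) use truncation to obtain necessary and sufficient sample sizes for importance sampling. Golowich et al. (2026) bound the total variation error of a sampled path under coverage conditions, and give an instance that requires order $\sqrt t$ particles. We are not aware of an earlier finite-sample comparison of the RBPF and the SPF that is uniform over models and horizons.

We give two such comparisons, for bootstrap filters on model-generated data, with examples that mark their limits. In Hellinger error, Rao-Blackwellisation can harm the likelihood estimate by at most a constant factor. The proof uses an expression that determines this error up to universal constants. For path sampling, it can raise the required number of particles by a factor of order $t$, and at fixed accuracy levels by no more.

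Sections 2 and 3 define the filters and their errors. Section 4 states the main results, and Section 5 gives counterexamples to stronger statements. Sections 6 and 7 contain a discussion and conclusions.

## 2. BACKGROUND

### 2.1 Notation

All spaces are standard Borel. We write $\mu(f)=\int f\,d\mu$, $x_{s:u}=(x_s,\dots,x_u)$ and $[K]=\{1,\dots,K\}$. Total variation distance takes values in $[0,1]$, and $0^0=1$. The horizon $t\ge1$ is arbitrary, and $Y=Y_{1:t}$. Dependence of functions and measures on $Y$ is usually suppressed.

### 2.2 Particle filtering

A *model* generates $X_1,Y_1,\dots,X_t,Y_t$ in that order. The state $X_s$ is drawn from a kernel $Q_s(dx_s\mid x_{1:s-1},y_{1:s-1})$. The observation $Y_s$ has a density $g_s(y_s\mid x_{1:s},y_{1:s-1})$ with respect to a fixed $\sigma$-finite measure. Nothing else is assumed. Hidden Markov models (HMMs), possibly time-inhomogeneous, are a special case.

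Let $\pi_s$ and $\phi_s$ be the laws of $X_{1:s}$ given $Y_{1:s-1}$ and given $Y_{1:s}$, respectively. The weight function is
$$W_s=\frac{d\phi_s}{d\pi_s}=\frac{g_s(Y_s\mid\cdot\,,Y_{1:s-1})}{p(Y_s\mid Y_{1:s-1})}.$$

**Algorithm 1** (Bootstrap filter with $N$ particles). Set $q_1=\pi_1$. For $s=1,\dots,t$:

1. Draw $N$ paths $x^i_{1:s}$ independently from $q_s$. Let $\hat\pi_s$ be their empirical measure.
2. Let $\hat\phi_s$ give these paths probabilities proportional to $g_s$. If all weights vanish, use equal probabilities.
3. If $s<t$, set $q_{s+1}=\hat\phi_s\otimes Q_{s+1}$.

This algorithm, which resamples multinomially at every step, is the SPF. Its likelihood estimate divided by the true likelihood is $\Lambda_t$, where
$$\Lambda_s=\prod_{r=1}^s\hat\pi_r(W_r),\qquad \Lambda_0=1.$$
It is standard that $\mathrm E[\Lambda_t\mid Y]=1$ (Del Moral, 2004).

### 2.3 Rao-Blackwellised particle filter

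Let $X_s=(\Xi_s,Z_s)$. Factorise $\pi_s=\pi_s^m\otimes\pi_s^c$ and $\phi_s=\phi_s^m\otimes\phi_s^c$ into the marginal law of $\Xi_{1:s}$ and the conditional law of $Z_{1:s}$.

The pair $(\Xi,Y)$ is again a model. Its kernels are $\mathrm P(\Xi_s\in\cdot\mid\Xi_{1:s-1},Y_{1:s-1})$ and its observation densities are $\pi_s^c(g_s)$. The RBPF is Algorithm 1 applied to this marginal model, and its quantities carry a superscript $m$. The two filters are thus those of Section 5.1 in Lindsten et al. (2011).

## 3. PROBLEM FORMULATION

Expectations are over the randomness of the algorithm and over data generated by the model. We consider three errors.

The *Hellinger error* of the likelihood estimate is
$$\mathsf H(N)=\tfrac12\mathrm E\big(\sqrt{\Lambda_t}-1\big)^2=1-\mathrm E\sqrt{\Lambda_t}.\tag{1}$$
A pointwise comparison and the Cauchy–Schwarz inequality give
$$\mathsf H(N)\le\tfrac12\mathrm E|\Lambda_t-1|\le\sqrt{2\mathsf H(N)}.\tag{2}$$
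Thus $\mathsf H$ is small exactly when the mean relative error is small.

For a function $f$ of $(x_{1:t},y_{1:t})$ with $|f|\le1$, the *mean squared error* is
$$\mathsf{MSE}(N,f)=\mathrm E\big(\hat\phi_t(f)-\phi_t(f)\big)^2.\tag{3}$$
The RBPF uses the estimator $\hat\phi_t^m(\phi_t^c(f))$.

Finally, draw one path from $\hat\phi_t$, and let $\nu$ be the law of its $\xi$-component given $Y$. The *sampling error* is
$$\mathsf{TV}(N)=\mathrm E\|\nu-\phi_t^m\|_{\mathrm{TV}}.\tag{4}$$
Both filters are here judged against the same target $\phi_t^m$.

We ask what the errors of an SPF with $N$ particles imply about the errors $\mathsf H^m$, $\mathsf{MSE}^m$ and $\mathsf{TV}^m$ of an RBPF with $M$ particles.

## 4. THE MAIN RESULTS

For $1\le s\le t$ and $s-1\le u\le t$, let
$$h_{s,u}(x_{1:s})=\frac{p(Y_{s:u}\mid x_{1:s},Y_{1:s-1})}{p(Y_{s:u}\mid Y_{1:s-1})},\qquad h_{s,s-1}=1.$$
A *truncation* is a measurable function $\alpha(x_{1:t},y_{1:t})$ with values in $[0,1]$. Given one, put
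$$\alpha_{s,u}=\mathrm E[\alpha\mid X_{1:s}=\cdot\,,Y_{1:u}],\qquad k_{s,u}=h_{s,u}\alpha_{s,u},$$
and $d_{s,u}=k_{s,u}-k_{s,u-1}$ for $u\ge s$. Define
$$\mathsf V(N,\alpha)=\mathrm E[1-\alpha]+\frac1N\sum_{1\le s\le u\le t}\Big(1-\frac1N\Big)^{u-s}\mathrm E\,\pi_s(d_{s,u}^2),\tag{5}$$
and $\mathsf V(N)=\inf_\alpha\mathsf V(N,\alpha)$.

With $\alpha=1$ and the geometric factor removed, (5) is $1/N$ times the averaged asymptotic variance of $\Lambda_t$. The truncation allows rare configurations to be discarded at the cost of their probability. The geometric factor accounts for the merging of ancestral lines. These two corrections give the right order for every $N$.

**Theorem 1.** For every model, every horizon and all $M\ge N\ge1$,
$$\mathsf H(N)\le39\,\mathsf V(N),\qquad \mathsf V(M)\le6000\,\mathsf H(N).\tag{6}$$

**Proof.** See Appendix A.

Expression (5) involves no particles, and Rao-Blackwellisation acts on it by conditional expectation. This gives a finite-sample counterpart of formula (25) in Lindsten et al. (2011).

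**Theorem 2.** For any truncation $\alpha$, let $\alpha^m=\mathrm E[\alpha\mid\Xi_{1:t},Y]$. Then
$$\mathsf V(N,\alpha)=\mathsf V^m(N,\alpha^m)+\frac1N\sum_{s\le u}\Big(1-\frac1N\Big)^{u-s}\mathrm E\,\pi_s^m\big(\mathrm{Var}_{\pi_s^c}(d_{s,u})\big).\tag{7}$$
Moreover, there is a universal constant $C$ such that, for every model, every horizon, all $M\ge N\ge1$ and all $|f|\le1$,
$$\mathsf H^m(M)\le C\,\mathsf H(N),\tag{8}$$
$$\mathsf{MSE}^m(M,f)\le C\big(\mathsf{MSE}(N,f)+\mathsf H(N)\big).\tag{9}$$

**Proof.** See Appendix A.

An SPF can draw accurate paths while estimating the likelihood badly, in which case Theorem 2 is uninformative. The next result identifies the worst case.

**Theorem 3.**

(a) For every model and all $t,N,M\ge1$,
$$\mathsf{TV}^m(M)^2\le2\,\mathsf H^m(M)\le78\Big(\mathsf{TV}(N)+\frac{Nt}{M}\Big).\tag{10}$$

(b) For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Whenever $t\ge1/c$ and $N\ge(\log t)/c$, there are a finite-state HMM and an indicator function $f$ of $(\xi_{1:t},y_{1:t})$ such that
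$$\mathsf{TV}(N)\le\varepsilon,\qquad\mathsf{MSE}(N,f)\le\varepsilon,$$
while for every $M\le cNt$,
$$\mathsf{TV}^m(M)\ge1-\varepsilon,\qquad\mathsf{MSE}^m(M,f)\ge1-\varepsilon.$$

**Proof.** See Appendix A.

Part (b) shows that the order $Nt$ in (10) is sharp. It also shows that $\mathsf H(N)$ cannot be deleted from (9).

## 5. LIMITS OF THE COMPARISON

One might hope to strengthen (8) by taking $C=1$, by fixing the data, or by using the variance. Each of these fails for finite-state HMMs with two time steps.

**Proposition 1.** Let $t=2$.

(a) There are models, one for each $N$, for which $\lim_{N\to\infty}\mathsf H^m(N)/\mathsf H(N)>1.12$.

(b) For any $N,M$ and $\varepsilon>0$, there are a model and a record $y$ of positive probability for which $1-\mathrm E[\sqrt{\Lambda_2}\mid Y=y]$ is at most $\varepsilon$ for the SPF and at least $1-\varepsilon$ for the RBPF.

(c) For any $N,M$, the ratio $\mathrm E\,\mathrm{Var}(\Lambda_2^m\mid Y)\big/\mathrm E\,\mathrm{Var}(\Lambda_2\mid Y)$ is unbounded over models.

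In (b) and (c), the SPF uses $N$ particles and the RBPF uses $M$.

**Proof.** See Appendix A.

### 5.1 Example: An eight-state model

The model in Theorem 3(b) depends on $N$ and $t$, and its SPF is accurate only for $\Xi$. A gap almost as large occurs in one fixed model whose SPF samples the whole state accurately.

Let $\Theta,V_1,Z_1,V_2,Z_2,\dots$ be independent fair bits, and set
$$\Xi_s=(\Theta,V_s),\qquad Y_s=\begin{cases}V_s,&\Theta=1,\\ Z_s,&\Theta=0.\end{cases}\tag{11}$$

**Proposition 2.** In model (11), for every data record, the law of the path drawn by the SPF is within $t2^{-N}$ of $\phi_t$ in total variation. For every $2\le M\le t$, the RBPF estimate of $\mathrm P(\Theta=0\mid Y)=1/2$ has bias at least $1/70$.

**Proof.** See Appendix A.

Accurate sampling therefore takes $O(\log t)$ particles in the SPF and more than $t$ in the RBPF. The SPF gives both values of $\Theta$ equally noisy weights. Rao-Blackwellisation removes the noise for $\Theta=0$ only, and resampling then favours that value. In population genetics this mechanism is known as selection against variance in offspring number (Gillespie, 1974).

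## 6. DISCUSSION

Lindsten et al. (2011) weigh the statistical gain from Rao-Blackwellisation against its cost per particle. Our results show that the choice also depends on the task. For likelihood estimation on model-generated data, an SPF can beat an equally large RBPF by at most a constant factor in Hellinger error. For drawing a path, it can be far better even before computing costs are counted.

The constants in (6) are not optimised. The best constant in (8) lies between $1.12$ and $39\cdot6000$, so the result concerns orders of magnitude. We also leave one gap. If the SPF must sample the whole state accurately, Proposition 2 and Theorem 3(a) place the worst-case particle ratio between orders $t/\log t$ and $t$. Other proposals and resampling schemes are not covered.

## 7. CONCLUSIONS

For bootstrap filters with multinomial resampling, the asymptotic variance ordering has no finite-sample version that is uniform over models, even up to a constant. On model-generated data it can be replaced by a constant-factor ordering of the Hellinger errors of the likelihood estimates. For sampling the non-marginalised path at fixed accuracy levels, the worst-case price of Rao-Blackwellisation is a factor of order $t$ in the number of particles.

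## Appendix A. PROOFS

**Preliminaries.** Write $\langle\psi\rangle_s=\mathrm E\,\pi_s(\psi)$. By Bayes' formula, for nonnegative $\psi=\psi(x_{1:s},y_{1:u})$,
$$\langle k_{s,u}\psi\rangle_s=\mathrm E[\alpha\,\psi(X_{1:s},Y_{1:u})].\tag{A.1}$$
Hence $(k_{s,u})_{u\ge s-1}$ is a martingale under $\langle\cdot\rangle_s$. Equivalently, $\mathrm E[k_{s,u+1}(x_{1:s})\mid Y_{1:u}]=k_{s,u}(x_{1:s})$ almost everywhere. Taking $\alpha=1$ gives the same facts for $h_{s,u}$.

Let $\mathcal F_{s,u}$ be generated by the particles up to time $s$ and by $Y_{1:u}$. Put $\Gamma_s=\Lambda_{s-1}\hat\pi_s$. The algorithm gives, for $s\ge2$,
$$\mathrm E[\Gamma_s(\psi)\mid\mathcal F_{s-1,t}]=\Lambda_{s-1}q_s(\psi)=\Gamma_{s-1}(W_{s-1}Q_s\psi).\tag{A.2}$$
The measures $\pi_s$ obey the same recursion, so
$$\mathrm E[\Gamma_s(\psi)\mid Y]=\pi_s(\psi).\tag{A.3}$$
In particular, on $\{\Lambda_{s-1}>0\}$ the particles avoid the null sets above.

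The particles up to time $s$ depend on the data only through $Y_{1:s-1}$. Iterating (A.2) and then integrating out $Y_{u+1:t}$ therefore gives, for $u\ge s-1$,
$$S_{s,u}:=\mathrm E[\Gamma_t(W_t\alpha)\mid\mathcal F_{s,u}]=\Gamma_s(k_{s,u}).\tag{A.4}$$
For $s=0$ the conditional expectation is $S_{0,u}=\mathrm E[\alpha\mid Y_{1:u}]$. When $\alpha=1$ we write $\Lambda_{s,u}$ for $S_{s,u}$. Thus
$$\Lambda_{s,u}=\mathrm E[\Lambda_t\mid\mathcal F_{s,u}],\qquad\Lambda_{s,s}=\Lambda_s,\qquad\Lambda_{s,s-1}=\Lambda_{s-1}.$$

The stopping arguments below are in the spirit of the theory of Hellinger processes (Jacod and Shiryaev, 2003). The second-moment step is the one underlying the expansion of Cérou et al. (2011).

**Lemma 1.** Let $\zeta_1,\dots,\zeta_N\ge0$ be i.i.d. with finite mean $\mu$ and average $\bar\zeta$. Put $\Delta=\sqrt\mu-\mathrm E\sqrt{\bar\zeta}$. Then
$$\sqrt\mu-\mathrm E\sqrt{\zeta_1}\le4N\Delta.\tag{A.5}$$
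If $\mu\le2$, then also
$$\mathrm E\big[\zeta_1^2\,1\{4<\zeta_1\le2N\}\big]\le136N\Delta.\tag{A.6}$$

**Proof.** The case $\mu=0$ is trivial. Suppose first that $\mu=1$. Let $\omega(x)=(x-1)/(x+1)$, and let $\bar\zeta'$ be $\bar\zeta$ with $\zeta_1$ replaced by $1$. By exchangeability, and since $\bar\zeta'$ is independent of $\zeta_1$,
$$\begin{aligned}4\Delta=2\,\mathrm E\big(\sqrt{\bar\zeta}-1\big)^2&\ge\mathrm E[(\bar\zeta-1)\omega(\bar\zeta)]\\&=\mathrm E\big[(\zeta_1-1)(\omega(\bar\zeta)-\omega(\bar\zeta'))\big]\\&=\frac2N\,\mathrm E\frac{(\zeta_1-1)^2}{(\bar\zeta+1)(\bar\zeta'+1)}\ \ge\ \mathrm E\frac{(\zeta_1-1)^2}{2N+\zeta_1}.\end{aligned}$$
The last step is Jensen's inequality in $\zeta_2+\dots+\zeta_N$. By scaling, for any $\mu>0$,
$$4\sqrt\mu\,\Delta\ge\mathrm E\frac{(\zeta_1-\mu)^2}{2N\mu+\zeta_1}.$$
The fraction is at least $(\sqrt{\zeta_1}-\sqrt\mu)^2/(2N)$, which gives (A.5). If $\mu\le2$ and $4<\zeta_1\le2N$, it is at least $\zeta_1^2/(24N)$. This gives (A.6), since $96\sqrt2<136$. ■

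**Proof of Theorem 1, first inequality.** Fix $\alpha$. Let $\kappa$ and $v$ be the two terms of (5), and assume $v<\infty$. Put
$$T=\inf\{s:\Lambda_s>2\},\qquad\tau=T\wedge t,\qquad I_s=1\{T\ge s\}.$$
Along the indices $(0,0),(1,0),(1,1),(2,1),\dots,(t,t)$, both $S$ and $D=\Lambda-S$ are nonnegative martingales. The mean of $D$ is $\kappa$. We bound the two kinds of increments of $S$ up to time $\tau$.

*Sampling increments.* From $(u-1,u-1)$ to $(u,u-1)$, the value of $\Lambda$ does not change, so $S$ and $D$ have opposite increments. If $I_u=1$, both values of $D$ lie in $[0,2]$.

Let $\Psi(x)=x^2$ on $[0,2]$ and $\Psi(x)=4x-4$ for $x>2$. The quantity $\Psi(y)-\Psi(x)-\Psi'(x)(y-x)$ is nonnegative, and equals $(y-x)^2$ on $[0,2]^2$. Summing its expectation along $D$ gives
$$\sum_u\mathrm E\big[I_u(S_{u,u-1}-S_{u-1,u-1})^2\big]\le\mathrm E\Psi(D_{t,t})\le4\kappa.\tag{A.7}$$

*Observation increments.* Fix $u$, and let $e_s=\mathrm E[I_s(S_{s,u}-S_{s,u-1})^2]$ for $0\le s\le u$. For $s\ge1$ the difference inside is $\Gamma_s(d_{s,u})$. Given $\mathcal F_{s-1,u}$, it is an average of $N$ i.i.d. terms with mean $S_{s-1,u}-S_{s-1,u-1}$. Since $I_s\le I_{s-1}$ and $I_s\Lambda_{s-1}\le2$, (A.3) yields
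$$e_s\le\Big(1-\frac1N\Big)e_{s-1}+\frac1N\mathrm E\big[I_s\Lambda_{s-1}^2q_s(d_{s,u}^2)\big]\le\Big(1-\frac1N\Big)e_{s-1}+\frac2N\langle d_{s,u}^2\rangle_s.$$
The initial terms $e_0$, summed over $u$, total at most $\mathrm{Var}(\alpha)\le\kappa$. Hence
$$\sum_u\mathrm E\big[I_u(S_{u,u}-S_{u,u-1})^2\big]\le2v+\kappa.\tag{A.8}$$

*Conclusion.* Put $R=S_{\tau,\tau}-1$. Since $S_{0,0}=1-\kappa$, orthogonality of the increments gives $\mathrm ER^2\le6\kappa+2v$. Also $\Lambda_\tau-1=R+D_{\tau,\tau}$.

Let $\rho(x)=\min(x^2,|x|)$. For $D\ge0$ we have $\rho(R+D)\le4R^2+2D$, as one sees by comparing $|R|$ with $D$. Moreover $\mathrm E\Lambda_\tau=1$, and $\Lambda_\tau\le2$ implies $\tau=t$. Therefore
$$\begin{aligned}\mathsf H(N)&\le\mathrm E\Big[\frac{1+\Lambda_\tau}2-\sqrt{\Lambda_\tau}\,1\{\Lambda_\tau\le2\}\Big]\\&\le\tfrac32\,\mathrm E\rho(\Lambda_\tau-1)\le6\,\mathrm ER^2+3\kappa\le39\kappa+12v.\end{aligned}$$
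Taking the infimum over $\alpha$ proves the claim. ■

**Proof of Theorem 1, second inequality.** Put $\eta=\mathsf H(N)$. We construct a truncation from the $N$-particle system itself.

*Step 1: the truncation.* Let $G$ be the event that the martingales $(\Lambda_{s,s})_s$ and $(\Lambda_{s,t})_s$ both stay in $[1/2,2]$. Both end at $\Lambda_t$. Outside this interval, $\lambda\le12(\sqrt\lambda-1)^2$, and the right side is convex. Stopping each martingale at its exit time gives
$$\kappa:=\mathrm E[\Lambda_t1_{G^c}]\le2\cdot12\cdot2\eta=48\eta.\tag{A.9}$$
By (A.3), the measure $\psi\mapsto\mathrm E[1_G\Gamma_t(W_t\psi)]$ is bounded above by the law of $(X_{1:t},Y)$. Let $\alpha\in[0,1]$ be its density. Then $\mathrm E[1-\alpha]=\kappa$.

If $G\subset G'\in\mathcal F_{s,t}$ and $\psi=\psi(x_{1:s},y_{1:t})\ge0$, iterating (A.2) gives
$$\langle k_{s,t}\psi\rangle_s=\mathrm E[\alpha\psi]\le\mathrm E[1_{G'}\Gamma_s(h_{s,t}\psi)].\tag{A.10}$$

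*Step 2: a pointwise bound.* Fix an integer $\ell\ge1$, and let $u(s)=(s+\ell-1)\wedge t$. Abbreviate
$$a=\alpha_{s,s-1},\qquad b=\alpha_{s,u(s)},\qquad h=h_{s,u(s)},\qquad k=hb.$$
We have $((k\wedge8)-a)^2\le15(\sqrt k-\sqrt a)^2$ and $\sqrt k-\sqrt a=\sqrt h(\sqrt b-\sqrt a)+\sqrt a(\sqrt h-1)$. It follows that
$$(k-a)^2\le60\,h(\sqrt b-\sqrt a)^2+60\,a(\sqrt h-1)^2+2(k-8)_+^2.\tag{A.11}$$
The next three steps bound these three terms.

*Step 3: the first term.* Put $\mathcal E_u=\mathrm E[\alpha_{u,u}\log\alpha_{u,u}]$, where $\alpha_{0,0}=1-\kappa$. This sequence is nondecreasing and lies in $[-\kappa,0]$. Use (A.1), the inequality $(\sqrt b-\sqrt a)^2\le b\log(b/a)-b+a$, and Jensen's inequality. They give
$$\langle h(\sqrt b-\sqrt a)^2\rangle_s\le\mathrm E[b\log b]-\mathrm E[a\log a]\le\mathcal E_{u(s)}-\mathcal E_{s-1}.$$
Each increment of $\mathcal E$ is counted for at most $\ell$ values of $s$, so
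$$\sum_s\langle h(\sqrt b-\sqrt a)^2\rangle_s\le\ell\kappa.\tag{A.12}$$

*Step 4: the second term.* Define
$$r_{s,u}=\mathrm E\Big[\sqrt{\Lambda_{s-1}}\,\big(1-q_s(\sqrt{h_{s,u}})\big)\Big].$$
Because $h_{s,u}$ is a martingale in $u$, this is nonnegative and nondecreasing in $u$. Apply (A.10) with $G'=\{\Lambda_{s-1}\le2\}$ and $\psi(x_{1:s})=\mathrm E[(\sqrt{h(x_{1:s})}-1)^2\mid Y_{1:s-1}]$. Integrating out $Y_{s:t}$ gives
$$\langle a(\sqrt h-1)^2\rangle_s=\mathrm E[\alpha\psi]\le\mathrm E[1_{G'}\Lambda_{s-1}q_s(\psi)]\le2\sqrt2\,r_{s,u(s)}.$$

Let $A_{s,u}=\mathrm E\sqrt{\Lambda_{s,u}}$ and $A_s=A_{s,s}$. These are nonincreasing in each index, and $A_0-A_t=\eta$. Apply (A.5) conditionally on $\mathcal F_{s-1,u}$, with $\zeta_i=\Lambda_{s-1}h_{s,u}(x^i_{1:s})$. The result is
$$r_{s,u}\le4N(A_{s-1,u}-A_{s,u})+A_{s-1}-A_{s-1,u}.$$
Summing over $j<s\le u$ gives
$$\sum_{s=j+1}^ur_{s,u}\le(4N+u-j)(A_j-A_u).$$
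Use this for $j=0,\ell,2\ell,\dots$ below $t$, with $u=(j+2\ell)\wedge t$. Every window $[s,u(s)]$ lies in one of the intervals $(j,u]$, and each time belongs to at most two of them. Hence
$$\sum_s\langle a(\sqrt h-1)^2\rangle_s\le3(8N+4\ell)\eta.\tag{A.13}$$

*Step 5: the third term.* By convexity and $k_{s,t}\le h_{s,t}$,
$$\langle(k-8)_+^2\rangle_s\le\langle(k_{s,t}-8)_+^2\rangle_s\le\langle k_{s,t}h_{s,t}1\{h_{s,t}>8\}\rangle_s.$$
Apply (A.10) with
$$G'=\{\Lambda_{s-1}\ge1/2,\ \Lambda_{s-1,t}\le2,\ \Lambda_{s,t}\le2\}.$$
Put $\zeta_i=\Lambda_{s-1}h_{s,t}(x^i_{1:s})$. Their average is $\Lambda_{s,t}$, so each is at most $2N$ on $G'$. Their mean given $\mathcal F_{s-1,t}$ is $\Lambda_{s-1,t}$. By (A.6),
$$\langle(k-8)_+^2\rangle_s\le2\,\mathrm E\big[1\{\Lambda_{s-1,t}\le2\}\,\zeta_1^2\,1\{4<\zeta_1\le2N\}\big]\le272N(A_{s-1,t}-A_{s,t}).$$
The sum over $s$ is at most $272N\eta$.

*Step 6: averaging over the window length.* Insert the three bounds and (A.9) into (A.11). Since the $d_{s,u}$ are orthogonal in $u$,
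$$\sum_{s\le u,\ u-s<\ell}\langle d_{s,u}^2\rangle_s=\sum_s\langle(k-a)^2\rangle_s\le(3600\,\ell+1984N)\eta.$$
Average over a geometric $\ell$ with $\mathrm P(\ell>j)=(1-1/M)^j$, whose mean is $M$, and divide by $M$. As $M\ge N$, we obtain $\mathsf V(M,\alpha)\le(48+3600+1984)\eta\le6000\,\eta$. ■

**Proof of Theorem 2.** By (A.1), $k^m_{s,u}$ and $\pi_s^c(k_{s,u})$ are densities of the same measure with respect to $\pi_s^m$. Thus $d^m_{s,u}=\pi_s^c(d_{s,u})$. Since also $\mathrm E\alpha^m=\mathrm E\alpha$, (7) follows. Applying Theorem 1 to both models gives (8):
$$\mathsf H^m(M)\le39\,\mathsf V^m(M)\le39\,\mathsf V(M)\le39\cdot6000\,\mathsf H(N).$$

For (9), append to $Y_t$ an extra observation $O\in\{-1,1\}$ with
$$\mathrm P(O=o\mid X_{1:t},Y)=\tfrac12+\tfrac14of.$$
This changes only the final weights. Let $p_o=\frac12+\frac14o\,\phi_t(f)$ and $\hat p_o=\frac12+\frac14o\,\hat\phi_t(f)$. The new likelihood ratio is $\Lambda_t\hat p_O/p_O$, so the new Hellinger error is
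$$\mathsf H'=\mathsf H+\mathrm E\Big[\sqrt{\Lambda_t}\cdot\tfrac12\sum_o\big(\sqrt{p_o}-\sqrt{\hat p_o}\big)^2\Big].$$
With $e=\hat\phi_t(f)-\phi_t(f)$, the factor multiplying $\sqrt{\Lambda_t}$ lies between $e^2/48$ and $e^2/16$. For $x\ge0$ and $|e|\le2$,
$$xe^2\le2e^2+8(x-1)^2,\qquad e^2\le2xe^2+16(x-1)^2.$$
Taking $x=\sqrt{\Lambda_t}$ shows that $\mathsf H'$ and $\mathsf H+\mathsf{MSE}$ agree up to universal factors. The same computation holds in the marginal model, with $\phi_t^c(f)$ in place of $f$. Now apply (8) to the extended model. ■

**Proof of Theorem 3(a).** By (A.3), $\phi_t^m=\mathrm E[\Lambda_t^m\hat\phi_t^m\mid Y]$. Hence $\mathsf{TV}^m(M)\le\frac12\mathrm E|\Lambda_t^m-1|$, and (2) gives the first inequality.

For the second, let $\nu$ be the output law of the SPF in (4). In the marginal model, choose the truncation
$$\alpha=\frac{d(\nu\wedge\phi_t^m)}{d\phi_t^m},$$
so that $\mathrm E[1-\alpha]=\mathsf{TV}(N)$. Let $\nu_s$ be the law, given $Y$, of the $\xi$-component of one SPF particle at time $s$. It depends only on $Y_{1:s-1}$.

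The first $s$ coordinates of the output coincide with one of the $N$ particles at time $s$. Thus $k^m_{s,t}\,\pi_s^m\le N\nu_s$ as measures. For every $\xi_{1:s}$, we have $\mathrm E[h^m_{s,t}(\xi_{1:s})\mid Y_{1:s-1}]\le1$. Consequently
$$\sum_{u\ge s}\mathrm E\,\pi_s^m\big((d^m_{s,u})^2\big)\le\mathrm E\,\pi_s^m\big((k^m_{s,t})^2\big)\le N\,\mathrm E\,\nu_s(h^m_{s,t})\le N.$$
So $\mathsf V^m(M)\le\mathsf{TV}(N)+Nt/M$, and Theorem 1 applies. ■

**Proof of Theorem 3(b).** We build a model containing hints that are occasionally wrong. The RBPF follows them, whereas the SPF almost never notices them. Put
$$n=\lfloor t/2\rfloor,\quad\lambda=2\log\frac2\varepsilon,\quad\delta=\frac\lambda n,\quad K=\Big\lfloor\frac N{4\log(4\lambda/\varepsilon)}\Big\rfloor,\quad L=\Big\lceil\frac{4nN}\varepsilon\Big\rceil.$$
For small $c$ we have $\delta\le1/8$ and $K\ge1$.

The model consists of $n$ independent two-step blocks, preceded by a trivial step if $t$ is odd. Each block has four independent variables: a fair bit $B$, a bit $J$ with $\mathrm P(J=1)=\delta$, and uniform variables $U\in[L]$ and $V\in[K]$.

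- At the first step, $\Xi=B$ and $Z=(J,U)$. With probability $1-\delta$ the observation is $(U,\,B+J\bmod2)$. Otherwise it is replaced by a uniform draw from $[L]\times\{0,1\}$.
- At the second step, $\Xi=(B,V)$ and $Z=J$. If $J=1$, the observation is $(B,V)$. If $J=0$, it is $(B,V)$ with probability $\delta$, and $B$ alone otherwise.

Under $\phi_t^m$, every $B$ and every revealed $V$ is known, and the other $V$'s are independent and uniform. Let $f$ indicate agreement with all second-step observations. Then $\phi_t(f)=1$.

*The SPF.* Call a run successful if, at every second step, some particle has positive weight. On success, $\hat\phi_t(f)=1$. The unrevealed $V$'s affect neither weights nor later transitions. Hence, conditionally on $Y$ and success, the output has exactly the law $\phi_t^m$. Both errors are therefore at most the probability of failure.

Condition on the true states and the data, and consider one block. Call a particle good if it has the true $B$ and has $J=0$. At the first step, the particles are good independently with probability at least $7/16$. By Hoeffding's inequality, at least $N/4$ are good, except with probability $e^{-N/16}$. Except with probability $N/L$, no particle's $U$ matches the observation, and all weights are equal.

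When both events occur, each second-step particle is good with probability at least $1/4$. It is good and has the true $V$ with probability at least $1/(4K)$. A block reveals $V$ with probability at most $2\delta$. The failure probability is therefore at most
$$n\big(N/L+2e^{-N/16}\big)+2\lambda e^{-N/(4K)}\le\frac\varepsilon4+te^{-N/16}+\frac\varepsilon2.$$
This is at most $\varepsilon$ for small $c$.

*The RBPF.* Call a block misleading if its true $J$ is $1$ and its first observation is not replaced. This has probability at least $\delta/2$. A misleading block thus exists except with probability $e^{-\lambda/2}=\varepsilon/2$.

Condition on the true states and the data, and consider the first misleading block. The $M$ first-step particles have independent fair bits $B$. The ratio of the weight of a correct bit to that of an incorrect bit is
$$\frac{(1-\delta)\delta+\delta/2}{(1-\delta)^2+\delta/2}\le2\delta.$$
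Except with probability $e^{-M/8}$, at least $M/4$ bits are incorrect. The correct ones then have total normalised weight at most $6\delta$. The expected number of second-step particles with the true $(B,V)$ is therefore at most
$$\frac MK\big(e^{-M/8}+6\delta\big)\le\frac{3+6\delta M}K\le\frac{3+18\lambda cN}K.$$
This is at most $\varepsilon/2$ for small $c$. The block reveals $(B,V)$, so without such a particle every final path has $f=0$. This happens with probability at least $1-\varepsilon$, which proves both lower bounds. ■

**Proof of Proposition 1.** State components that are not specified are constant.

(a) Let $Z_1=(J,U)$, with $J$ a fair bit and $U$ independent and uniform on $[N^2]$. Let $Y_1=U$ if $J=1$, and let $Y_1$ be an independent uniform draw from $[N^2]$ otherwise. Let $Y_2=\Xi_2=(J,V)$, where $V$ is uniform on $[N]$ if $J=0$ and on $[N^2]$ if $J=1$.

With probability tending to one, the first SPF step eliminates all particles with $J=1$, and $\Lambda_1\to1/2$ in probability. The RBPF has $\Lambda_1^m=1$ and proposes each value of $J$ with probability $1/2$.

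If the true $J$ is $1$, both final likelihood ratios tend to zero in probability. If it is $0$, they converge in law to $P_1$ and $2P_{1/2}$, respectively, where $P_a$ is Poisson with mean $a$. Their square roots are bounded in $L^2$, so
$$\mathsf H(N)\to1-\tfrac12\mathrm E\sqrt{P_1}=0.613\ldots,\qquad\mathsf H^m(N)\to1-\tfrac12\mathrm E\sqrt{2P_{1/2}}=0.691\ldots$$

(b) Let $Z_1$ be a bit with $\mathrm P(Z_1=1)=p$. Let the bit $Y_1$ equal $1$ with probability $1$ if $Z_1=1$, and with probability $p^2$ otherwise. Let $Y_2=\Xi_2=Z_1$, and take $y=(1,0)$.

With probability at least $1-Np$, all SPF particles have $Z_1=0$, and then $\Lambda_2=1/(1-p)\ge1$. An RBPF particle has $\Xi_2=0$ with probability at most $p$. The Cauchy–Schwarz inequality gives $\mathrm E[\sqrt{\Lambda_2^m}\mid y]\le\sqrt{Mp}$. Now let $p\to0$.

(c) Let $Z_1$ take the values $a,b,c$ with probabilities $p,1-2p,p$, where $p\le1/4$. Put $\Xi_1=1\{Z_1\ne b\}$. In these three states, the bit $Y_1$ equals $1$ with probabilities $p,0,1$. Let $\Xi_2=(Z_1,V)$, with $V$ uniform on $[K]$. The observation $Y_2$ is $V$ in state $a$, an independent uniform draw from $[K]$ in state $b$, and $0$ in state $c$.

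Put $r=\mathrm P(Z_1\ne c\mid Y_1)$. For either filter with $n$ particles, as $K\to\infty$,
$$\mathrm E[\Lambda_2^2\mid\mathcal F_{1,1}]=\frac K{nr}\,\Lambda_1^2\,q_2(a)+O(1),$$
where $q_2(a)$ is the probability of proposing state $a$. Expanding $\Lambda_1^2q_2(a)$ as a double sum over first-step particles gives
$$\lim_{K\to\infty}\frac nK\,\mathrm E\,\mathrm{Var}(\Lambda_2\mid Y)=\mathrm E\Big[\frac{\mathrm P(Z_1=a\mid Y_1)}r\Big(1-\frac1n+\frac wn\Big)\Big].$$
Here $w$ is the first-step weight of a particle compatible with $a$.

The event $Y_1=1$ has probability $p+p^2$, and on it the first fraction equals $1$. There the RBPF has $w=1/(2p)$, so its limit is at least $1/(2M)$. The SPF has $w\le1$ on $\{Y_1=1\}$. On $\{Y_1=0\}$ it has $w\le2$ and $r=1$, so its limit is at most $4p$. The limiting variance ratio is thus at least $N/(8pM^2)$, which is unbounded as $p\to0$. ■

**Proof of Proposition 2.** In the SPF, describe each new pair $(V_s,Z_s)$ by two bits: whether its observed coordinate matches $Y_s$, and the value of its other coordinate. These bits are independent and fair, whatever the value of $\Theta$. Resampling and the final selection use only the matching bits.

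Except with probability $t2^{-N}$, every step has a match. Conditionally on this event, the output matches all observations, and its $\Theta$ and unobserved coordinates are independent and fair. This is exactly $\phi_t$.

In the RBPF, let $\theta_s=\hat\phi_s^m(\Theta=0)$ and $\theta_0=1/2$. Given $\theta_{s-1}=\theta$, the weights are i.i.d. They equal $1$ when $\Theta=0$, which has probability $\theta$. Otherwise they equal $0$ or $2$ with equal probabilities. Let $\Sigma_j$ be a sum of $j$ such weights, so that it has mean $j$ and variance $j(1-\theta)$.

We use the identity $M/x=1-(x-M)/M+(x-M)^2/(Mx)$ at $x=1+\Sigma_{M-1}\le2M$. For $M\ge2$ it gives
$$\mathrm E[\theta_s\mid\theta]=\theta\,\mathrm E\frac M{1+\Sigma_{M-1}}\ge\theta+\frac{\theta(1-\theta)}{4M}.$$
Summing over pairs of particles and using Jensen's inequality,
$$\begin{aligned}\mathrm E[\theta_s(1-\theta_s)\mid\theta]&=\theta(1-\theta)\,\mathrm E\frac{M(M-1)}{(3+\Sigma_{M-2})^2}\\&\ge\frac{M(M-1)}{(M+1)^2}\,\theta(1-\theta)\ge e^{-4/M}\theta(1-\theta).\end{aligned}$$
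For $t\ge M$ it follows that
$$\mathrm E[\theta_t\mid Y]-\frac12\ge\frac1{16M}\sum_{s=0}^{M-1}e^{-4s/M}\ge\frac{1-e^{-4}}{64}>\frac1{70}.\qquad■$$
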